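# Deep CASPR: Composing Axes Preconditioners through Kronecker Sums Is Universal at Near-Optimal Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimizers such as Shampoo and CASPR replace the full-matrix Adagrad preconditioner of an $m\times n$ parameter by one small matrix per axis. We determine what such axes preconditioners can express when they are composed. CASPR applies the Kronecker-sum step $U\mapsto AU+UB$ twice. We allow more steps, each with its own positive definite $A$ and $B$. For $m\le n$, we prove that $\Theta(\log m+bm/n)$ steps are necessary and sufficient to approximate, in Loewner order, every block-diagonal preconditioner with blocks of size $b$. This covers the whole range from Adam ($b=1$) to a full matrix ($b=mn$), and the count depends on neither the accuracy nor the condition number. For square parameters, we show that these steps approximate kaleidoscope matrices with a constant-factor increase in parameters. After zero-padding, they therefore capture every matrix with a small shallow linear circuit. Finally, we prove a dichotomy for rules that combine two axes: every rule other than a Kronecker product, such as Shampoo, becomes universal under composition.

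## 1 INTRODUCTION

Adaptive optimizers multiply the gradient by a preconditioner built from past gradients. Full-matrix Adagrad (Duchi et al., 2011) uses $(\epsilon I+\sum_s g_sg_s^\top)^{-1/2}$, which has $d^2$ entries for a parameter with $d=mn$ entries. Practical methods keep much less. Adam (Kingma & Ba, 2015) keeps a diagonal. Shampoo (Gupta et al., 2018) keeps one statistic per axis, $L\in\mathbb R^{m\times m}$ and $R\in\mathbb R^{n\times n}$, and uses $L^{-1/4}\otimes R^{-1/4}$.

Duvvuri et al. (2024) obtain the axes statistics by forcing the blocks of a block-diagonal approximation to be identical. Their optimizer, CASPR, combines them as $((L^{-1/4}\otimes I+I\otimes R^{-1/4})/2)^2$. They show that this matrix lies between Shampoo and a multiple of full-matrix Adagrad in Loewner order. The comparison is one-sided, and it leaves the underlying question open: how close to the full matrix can a combination of axes preconditioners get with a given amount of memory?

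We answer this question using a feature of the CASPR update. It consists of two passes of the map $U\mapsto AU+UB$. Repeating Shampoo's map gains nothing, since Kronecker products are closed under multiplication. Kronecker sums are not. We show that their products reproduce diagonal, block-diagonal, low-rank and butterfly preconditioners, using nearly as few parameters as those formats use themselves.

**Contributions**: For a square parameter, one step stores $\Theta(d)$ numbers, and our bounds are as follows.

| Target ($m=n$) | Its own parameters | Steps for arbitrary accuracy |
|---|---|---|
| Diagonal (Adam), or diagonal in a Kronecker basis (SOAP) | $\Theta(d)$ | $\Theta(\log d)$ |
| Block-diagonal with blocks of size $b$ | $\Theta(bd)$ | $\Theta(b+\log d)$ |
| Full-matrix Adagrad after $t\le d$ gradients | $\Theta(td)$ | $\Omega(t)$ and $O(t+\log^2d)$ |
| Kaleidoscope matrix of width $w$ and determinant $\ge0$ | $\Theta(wd\log d)$ | $O(w\log d)$ |

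In contrast, a *sum* of Kronecker products needs $\sqrt d$ terms to come within any finite factor of all diagonal preconditioners. We also give exact representations with $d^{o(1)}$ overhead, and we identify the combination rules that become universal under composition. All of these results concern representation. We do not propose a rule for learning the steps.

**Notation and Conventions.** Throughout, $2\le m\le n$ are powers of two, $d=mn$, and $[k]=\{0,\dots,k-1\}$. Logarithms are in base two, and constants in $O(\cdot)$ and $\Theta(\cdot)$ are absolute. Vectorization is row-major, so $(A\otimes B)\overline{\rm vec}(G)=\overline{\rm vec}(AGB^\top)$. An index in $[d]$ thus has $\log m$ *row bits* followed by $\log n$ *column bits*. A bar over a set of matrices denotes its closure. Memory is counted in real parameters.

## 2 RELATED WORK

**Kronecker-structured preconditioners.** K-FAC (Martens & Grosse, 2015) and Shampoo use one Kronecker product. SOAP (Vyas et al., 2025) uses a diagonal in a Kronecker basis. Liu et al. (2026) discuss the limited capacity of a single product. A standard way to add capacity is to sum several products (Van Loan & Pitsianis, 1993; Voet, 2023). Our results separate such sums exponentially from products of Kronecker sums. Xie et al. (2025) show that proximity to full-matrix Adagrad need not improve regret, which is one reason we study many targets.

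**Universal matrix formats.** Every matrix is a product of Toeplitz matrices (Ye & Lim, 2016). The closest work to ours is Dao et al. (2020), whose kaleidoscope matrices represent every shallow linear circuit with nearly optimal parameter count. Monarch matrices (Dao et al., 2022) regroup butterflies into dense blocks, at $\Theta(d^{3/2})$ parameters per factor. Both formats give different blocks different parameters. In our setting all rows share one matrix and all columns share another.

**Sources of the techniques.** Brylinski & Brylinski (2002) proved that local unitaries and any entangling gate generate all unitaries. This is the unitary analogue of the qualitative part of Theorem 3.5. The quadratic weights in Lemma 3.2 come from Strassen's (1987) degeneration of matrix multiplication to independent scalar products. Removing the limit by interpolation is due to Bini (1980). Bounded factorizations into block shears are known (Koehler et al., 2021; Urschel, 2023). The sign-alternation argument in Lemma 3.3 is classical for scalar series (Hutchinson, 1923). To our knowledge, the depth bounds for Kronecker sums are new.

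## 3 ITERATED KRONECKER SUM BASED PRECONDITIONER

A *step* is a matrix $A\otimes I_n+I_m\otimes B$ with $A,B\succ0$. Let $\mathcal C_\ell$ be the set of products of at most $\ell$ steps. The CASPR preconditioner belongs to $\mathcal C_2$. Moving a small multiple of the identity between the two terms shows that $A\otimes I$ and $I\otimes B$ are also steps.

---

**Algorithm 1** Applying a Deep CASPR preconditioner

**Input:** gradient $G$, matrices $A_1,\dots,A_\ell\succ0$ and $B_1,\dots,B_\ell\succ0$

1. $U:=G$
2. **for** $i=1,\dots,\ell$ **do** $U:=A_iU+UB_i$
3. **return** $U$

---

For a class $\mathcal X$ of positive definite matrices and $\alpha>1$, let $\operatorname{depth}_\alpha(\mathcal X)$ be the least $\ell$ such that every $X\in\mathcal X$ admits a symmetric $\hat X\in\mathcal C_\ell$ with

$$X\preceq\hat X\preceq\alpha X.\tag{1}$$

Suppose that $X=FF^\top\succ0$ with $F\in\overline{\mathcal C}_\ell$. Then $\hat X=\sqrt\alpha\,\hat F\hat F^\top$ satisfies (1) whenever $\hat F\in\mathcal C_\ell$ is close enough to $F$. Steps are symmetric, so $\hat X\in\mathcal C_{2\ell}$. For upper bounds it therefore suffices to approximate a square root.

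We build these approximations from simpler operations. Let $P$ be a coordinate projection and let $C$ be invertible.

- A *row gate* $P\otimes C+(I-P)\otimes I$ applies the same $C$ to a selected set of rows.
- A *column gate* $C\otimes P+I\otimes(I-P)$ applies the same $C$ to a selected set of columns.

Let $\mathcal G_\ell$ be the set of products of at most $\ell$ gates. It is closed under inversion and transposition.

**Lemma 3.1** (Gates from steps). *Let $\det F>0$. If $F\in\mathcal G_\ell$, then $F\in\mathcal C_{O(\ell)}$. Consequently, if $F\in\overline{\mathcal G}_\ell$, then $F\in\overline{\mathcal C}_{O(\ell)}$.*

Appendix A.2 contains the proof. We use two simple constructions repeatedly. First, applying $C^x$ to row $x$, for all $x$, takes $\log m$ gates: apply $C^{2^i}$ to the rows whose $i$-th bit is set. Second, exchanging two index bits takes at most three gates. If the bits belong to the same axis, one gate suffices. Otherwise use three XOR operations, each of which is a gate.

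The next lemma recovers distinct blocks from identical ones. A shared matrix stores the data of many rows, and a diagonal scaling lets each row select its own part.

**Lemma 3.2** (Distinct blocks from identical blocks). *Call $\left(\begin{smallmatrix}I&N\\0&I\end{smallmatrix}\right)$ and $\left(\begin{smallmatrix}I&0\\N&I\end{smallmatrix}\right)$, with $N$ square, upper and lower shears. Let $b$ be a power of two with $\max(2,n/m)\le b\le n$. Let $M$ be block-diagonal with blocks of order $b$ that are all lower shears or all upper shears. Then*

$$M\in\overline{\mathcal G}_\ell\quad\text{and}\quad M\in\mathcal G_{\rho\ell},\qquad\text{where }\ \ell=O(\log m+bm/n),\quad\rho=2^{O(\sqrt{\log m})}.$$

*Proof.* The two cases are symmetric, so take lower shears. Put $r=n/b\le m$ and index the rows by $(u,x)\in[m/r]\times[r]$. Each row has $r$ blocks, and block $y$ has halves $(y,0)$ and $(y,1)$. In row $(u,x)$, the matrix $M$ adds $N_{u,x,y}$ times half $(y,0)$ to half $(y,1)$.

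Write $r=r_1\cdots r_k$ with each $r_i$ a power of two. By grouping bits, identify $[r]$ with the box $\Omega=\prod_i[r_i]\subset\mathbb Z^k$. Let $\boxplus$ denote addition modulo $r_i$ in coordinate $i$, and let $\Gamma=\prod_i\{0,r_i\}$. Then $y'=y\boxplus x$ exactly when $y'+\gamma-y=x$ for some $\gamma\in\Gamma$, and this $\gamma$ is unique.

Fix $\theta>0$ and $\gamma\in\Gamma$. Let $E_\gamma$ act in row $(u,x)$ as follows. For all $y,y'$ such that $v=y'+\gamma-y\in\Omega$, it adds $\theta^{\|v\|^2}N_{u,v,y}$ times half $(y,0)$ to half $(y',1)$. This action does not depend on $x$, so $E_\gamma$ is a product of $m/r$ row gates.

Let $D_\gamma$ multiply half $(y,c)$ of row $(u,x)$ by

$$\theta^{\,2\langle x,\,y+c\gamma\rangle-c\|x\|^2}.$$

The first term of the exponent is linear in the bits of $x$ and takes $\log r$ row gates. The second takes one column gate. In $D_\gamma^{-1}E_\gamma D_\gamma$, the coefficient from $(y,0)$ to $(y',1)$ is

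$$\theta^{\,\|x\|^2-2\langle x,y'+\gamma\rangle+\|v\|^2+2\langle x,y\rangle}N_{u,v,y}=\theta^{\|v-x\|^2}N_{u,v,y}.$$

Each of these operators reads the halves $c=0$ and writes to the halves $c=1$. Their off-diagonal parts therefore add under multiplication, and

$$\prod_{\gamma\in\Gamma}D_\gamma^{-1}E_\gamma D_\gamma=I+\mathcal N(\theta),$$

where $\mathcal N$ is a polynomial of degree less than $e=\sum_ir_i^2$. In row $(u,x)$, its constant term sends $(y,0)$ to $(y\boxplus x,1)$ with coefficient $N_{u,x,y}$.

Let $\Sigma$ move half $(y,1)$ to $(y\boxplus x,1)$ in row $(u,x)$. This takes one row gate per bit of $x$, and $M=\Sigma^{-1}(I+\mathcal N(0))\Sigma$. Taking $k=1$ and $\theta\to0$ proves the first claim, since $m/r=bm/n$.

For the second claim, Lagrange interpolation gives scalars $\lambda_j$ with $\mathcal N(0)=\sum_{j=1}^e\lambda_j\mathcal N(j)$. Hence $I+\mathcal N(0)=\prod_j(I+\lambda_j\mathcal N(j))$, and each $\lambda_j$ can be absorbed into the matrices $N_{u,x,y}$. The cost is $O(2^ke\ell)$ gates. Choose $k=\lceil\sqrt{\log m}\rceil$ and all $r_i\le2^k$, so that $2^ke\le k8^k$. $\square$

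Applying Lemma 3.2 to each layer of a butterfly network would cost $O(\log m)$ steps per layer. The following lemma lets us pay that cost once for many layers. In it, the diagonal scalings of consecutive layers cancel, and the matrix between them is essentially one Kronecker sum.

**Lemma 3.3** (A positive pencil stores $r$ diagonal matrices). *Let $r$ be even. Define $S\in\mathbb R^{r\times r}$ by $Se_y=e_{y+1}$ for $y<r-1$ and $Se_{r-1}=-e_0$. Put $\Lambda=\operatorname{diag}(\theta^{2y})_{y\in[r]}$ and $z_x=\theta^{-2rx}$. Let $D_0,\dots,D_{r-1}$ be positive diagonal matrices of order $r$. For all small $\theta>0$ there are matrices $U,V$ of positive determinant and a positive diagonal $B$, independent of $x$, such that*

$$\lim_{\theta\to0}\ \theta^{x^2}\Lambda^{-x}\,U(I+z_xB)V\,\Lambda^x=S^xD_x\qquad\text{for every }x\in[r].$$

*Proof.* Let $S(z)$ be $S$ with its corner entry $-1$ replaced by $-z$. Put $D_r=I$ and

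$$W(z)=\sum_{k=0}^r\theta^{k^2}S(z)^kD_k.$$

In at most $r$ shifts, a basis vector passes the corner at most once. So $W$ is affine in $z$. Checking on basis vectors gives $\Lambda^{-x}S(\pm z_x)\Lambda^x=\theta^{-2x}S(\pm1)$. Thus, for $0\le x\le r$,

$$\theta^{x^2}\Lambda^{-x}W(\pm z_x)\Lambda^x=\sum_{k=0}^r\theta^{(k-x)^2}S(\pm1)^kD_k\ \longrightarrow\ S(\pm1)^xD_x.\tag{2}$$

The plus sign gives the required limit, so it remains to factor $W$.

The matrix $S(-1)$ is a cyclic permutation of even length and has determinant $-1$. By (2), for small $\theta$ the number $\det W(-z_x)$ has sign $(-1)^x$ for $x=0,\dots,r$. The polynomial $\det W(z)$ has degree at most $r$. It therefore has exactly $r$ roots, all simple and contained in $(-z_r,-1)$. In particular $\det W(0)>0$.

Write $W(z)=W(0)(I+zB_0)$. Then $B_0$ has $r$ distinct positive eigenvalues. So $B_0=V^{-1}BV$ with $B$ positive diagonal, and we may take $\det V>0$. Set $U=W(0)V^{-1}$. $\square$

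### 3.1 COMPARISON OF CASPR AND SHAMPOO UNDER COMPOSITION

**Lemma 3.4** (Sums of Kronecker products). *For every $\alpha>1$ there is a positive diagonal $X$ such that no sum of fewer than $m$ Kronecker products satisfies (1).*

*Proof.* Let the diagonal entry of $X$ at $(x,y)$ be $1$ if $x=y$ and $1/(\alpha m)$ otherwise. Suppose that $\hat X=\sum_{i=1}^kA_i\otimes B_i$ satisfies (1). Arrange its diagonal as the $m\times n$ matrix $Y_{xy}=\sum_i(A_i)_{xx}(B_i)_{yy}$, which has rank at most $k$. By (1), $Y_{xx}\ge1$ and $0<Y_{xy}\le1/m$ for $x\ne y$. The leading $m\times m$ block of $Y$ is strictly diagonally dominant, so $k\ge m$. $\square$

Call a continuous $f:(0,\infty)^2\to(0,\infty)$ a *rule* if it is homogeneous of nonzero degree and both $\log f(\cdot,1)$ and $\log f(1,\cdot)$ are unbounded. For $L,R\succ0$, its preconditioner is $X_f(L,R)=f(L\otimes I,I\otimes R)$. Steps correspond to $f=\lambda+\sigma$. The family of Duvvuri et al. (2024, Lemma 3.2) corresponds to

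$$f_p(\lambda,\sigma)=\big((\lambda^{-1/4p}+\sigma^{-1/4p})/2\big)^{2p},$$

with CASPR at $p=1$ and Shampoo in the limit $p\to\infty$.

**Theorem 3.5** (Dichotomy for combination rules). *Every rule $f$ satisfies exactly one of the following.*

*(a) $f(\lambda,\sigma)=f_1(\lambda)f_2(\sigma)$. Then, for every $\alpha>1$, some positive diagonal $X$ is not approximated as in (1) by any product of matrices $X_f$.*

*(b) The products of matrices $X_f$ are exactly the $d\times d$ matrices of positive determinant. The upper bounds of Theorems 4.1, 4.2 and 4.5 hold with these matrices in place of steps, with constants independent of $f$.*

The proof is in Appendix A.6. Every finite $p$ falls under (b), so Shampoo is the only member of the family that is not universal.

## 4 APPROXIMATION GUARANTEES

For a power of two $b\le d$, let $\mathcal B_b$ be the class of positive definite block-diagonal matrices with blocks of order $b$. Thus $\mathcal B_1$ contains Adam's preconditioners, $\mathcal B_n$ gives each row its own preconditioner, and $\mathcal B_d$ contains every positive definite matrix.

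**Theorem 4.1** (Depth of block-diagonal preconditioners). *For every $1<\alpha<\infty$,*

$$\operatorname{depth}_\alpha(\mathcal B_b)=\Theta(\log m+bm/n),$$

*with constants independent of $\alpha$.*

The memory is $\Theta(n^2\log m+bd)$. Once $b\ge(n/m)\log m$, this is within a constant factor of storing the blocks directly. Conjugation by an orthogonal Kronecker product costs four gates, so the preconditioners of SOAP also have depth $\Theta(\log m)$.

Let $\mathcal A_t$ be the class of matrices $(\epsilon I+\sum_{s=1}^tg_sg_s^\top)^{-1/2}$ with $\epsilon>0$ and $g_s\in\mathbb R^d$.

**Theorem 4.2** (Depth of full-matrix Adagrad). *For $1\le t\le d$ and $1<\alpha<\infty$,*

$$\frac{tm}{8n}\le\operatorname{depth}_\alpha(\mathcal A_t)\le O\Big(\frac{tm}{n}+\log^2m\Big).$$

Appendix A.3 proves the upper bounds of both theorems, and Appendix A.4 proves the lower bounds.

We next consider general structured matrices. A *butterfly layer* at bit $i$ applies an arbitrary $2\times2$ block to each pair of coordinates whose indices differ only in bit $i$. A *butterfly matrix* is a product of one layer per bit, in order. A *kaleidoscope matrix of width $w$* is a product of $w$ matrices $B_1B_2^\top$, where $B_1,B_2$ are butterfly matrices (Dao et al., 2020). Width one already contains every permutation matrix (Beneš, 1964).

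**Theorem 4.3** (Kaleidoscope matrices with constant overhead). *Let $m=n$. Every kaleidoscope matrix of order $d$, width $w$ and nonnegative determinant lies in $\overline{\mathcal C}_{O(w\log d)}$. For $w=1$, the order $\log d$ is optimal.*

The proof is in Appendix A.5. The sign condition is necessary because steps have positive determinant. Both formats use $O(wd\log d)$ parameters.

A *linear circuit* is a directed acyclic graph in which each non-input node is a linear combination of two earlier nodes. Theorem 1 of Dao et al. (2020) states that a square matrix computed by a linear circuit with $s$ nodes and depth $\Delta$ is the leading block of a kaleidoscope matrix $E$ of order $O(s)$ and width $O(\Delta)$. One of $I_2\otimes E$ and $I_4\otimes E$ has order a power of four. It has the same width and leading block as $E$, and its determinant is nonnegative. Theorem 4.3 therefore gives the following.

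**Corollary 4.4** (Universality). *Every matrix computed by a linear circuit with $s$ nodes and depth $\Delta$ is a limit of leading blocks of products of $O(\Delta\log s)$ steps with $m=n=O(\sqrt s)$. These products have $O(\Delta s\log s)$ parameters.*

For invertible targets, the limits can be removed at subpolynomial cost.

**Theorem 4.5** (Exact representation). *There is $\rho=2^{O(\sqrt{\log m})}$ such that the following hold.*

*(a) $\mathcal B_b\subseteq\mathcal C_{\rho\lceil bm/n\rceil}$. If $b\ge n$, then $\mathcal B_b\subseteq\mathcal C_{O(bm/n)}$.*

*(b) $\mathcal A_t\subseteq\mathcal C_{O(t\log m)}$.*

*(c) If $m=n$, every kaleidoscope matrix of order $d$, width $w$ and positive determinant lies in $\mathcal C_{\rho w}$.*

Our last result addresses the factor $\rho$ and the converse of (c). Let $Q(N)$ be the *subrank* of $N\times N$ matrix multiplication. This is the largest $q$ such that the entrywise product of $v,g\in\mathbb R^q$ can be written as $\psi(\phi_1(v)\phi_2(g))$, where $\phi_1,\phi_2:\mathbb R^q\to\mathbb R^{N\times N}$ and $\psi$ are linear.

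**Proposition 4.6** (Relation to matrix multiplication). *Let $m=n$.*

*(a) If $\mathcal B_1\subseteq\mathcal C_\ell$, then $Q(2\ell n)\ge n^2$.*

*(b) Suppose that every $A\otimes I$ with $A\succ0$ is the leading block of a kaleidoscope matrix of a fixed order and width, with $p$ parameters. Then matrices of order $n/2$ can be multiplied with $p$ bilinear multiplications.*

Both results are proved in Appendix A.6. The best lower bound on the subrank known to us is $Q(N)\ge N^22^{-O(\sqrt{\log N})}$, and by (a) a polylogarithmic $\rho$ would improve it. By (b), kaleidoscope matrices cannot represent all single steps with $d^{1+o(1)}$ parameters unless the exponent of matrix multiplication is $2$.

## 5 CONCLUSIONS AND FUTURE WORK

Restricting a preconditioner to one matrix per axis costs little expressive power, provided the axes are combined by a Kronecker sum and the step is repeated. For block-diagonal targets we determined the required depth up to a constant factor at every block size. For square parameters, the same steps match the parameter efficiency of kaleidoscope matrices.

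Our constructions are not practical optimizers. Their factors can be very ill-conditioned, and applying them can take more arithmetic than applying the target directly. The main open question is whether the steps can be learned online with bounded precision. It also remains to close the gap in Theorem 4.2 for small $t$ and to determine the true overhead of exact representation.

## REFERENCES

V. E. Beneš. Optimal rearrangeable multistage connecting networks. *Bell System Technical Journal*, 43, 1964.

D. Bini. Relations between exact and approximate bilinear algorithms. Applications. *Calcolo*, 17, 1980.

J.-L. Brylinski and R. Brylinski. Universal quantum gates. In *Mathematics of Quantum Computation*, 2002.

T. Dao et al. Kaleidoscope: An efficient, learnable representation for all structured linear maps. *ICLR*, 2020.

T. Dao et al. Monarch: Expressive structured matrices for efficient and accurate training. *ICML*, 2022.

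J. Demmel, L. Grigori, M. Hoemmen, and J. Langou. Communication-optimal parallel and sequential QR and LU factorizations. *SIAM J. Sci. Comput.*, 34, 2012.

L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

J. Duchi, E. Hazan, and Y. Singer. Adaptive subgradient methods for online learning and stochastic optimization. *JMLR*, 12, 2011.

S. S. Duvvuri, F. Devvrit, R. Anil, C.-J. Hsieh, and I. S. Dhillon. CASPR: Combining axes preconditioners through Kronecker approximation for deep learning. *ICLR*, 2024.

V. Gupta, T. Koren, and Y. Singer. Shampoo: Preconditioned stochastic tensor optimization. *ICML*, 2018.

J. I. Hutchinson. On a remarkable class of entire functions. *Trans. AMS*, 25, 1923.

D. P. Kingma and J. Ba. Adam: A method for stochastic optimization. *ICLR*, 2015.

F. Koehler, V. Mehta, and A. Risteski. Representational aspects of depth and conditioning in normalizing flows. *ICML*, 2021.

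B. Liu, W. Zhou, C. Zhao, H. Zhang, B. Kong, F. Dangel, and W. Lin. How Bregman divergences shape Shampoo. arXiv:2610.08534, 2026.

J. Martens and R. Grosse. Optimizing neural networks with Kronecker-factored approximate curvature. *ICML*, 2015.

V. Strassen. Relative bilinear complexity and matrix multiplication. *J. reine angew. Math.*, 375/376, 1987.

J. Urschel. Representing the special linear group with block unitriangular matrices. 2023.

C. F. Van Loan and N. Pitsianis. Approximation with Kronecker products. In *Linear Algebra for Large Scale and Real-Time Applications*, 1993.

Y. Voet. Preconditioning techniques for generalized Sylvester matrix equations. arXiv:2307.07884, 2023.

N. Vyas et al. SOAP: Improving and stabilizing Shampoo using Adam. *ICLR*, 2025.

S. Xie, T. Wang, S. Reddi, S. Kumar, and Z. Li. Structured preconditioners in adaptive optimization: A unified analysis. arXiv:2503.10537, 2025.

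K. Ye and L.-H. Lim. Every matrix is a product of Toeplitz matrices. *Found. Comput. Math.*, 16, 2016.

# A APPENDIX

## A.1 FACTORIZATION INTO SHEARS

The following fact is known. We include a short proof based on Whitehead's identity.

**Lemma A.1.** *Every real matrix of even order and determinant $1$ is a product of $O(1)$ shears. By inserting identity matrices, the same alternating pattern of upper and lower shears can be used for all such matrices.*

*Proof.* Let $A$ and $C$ be the two blocks of the first block column, with polar decompositions $A=U|A|$ and $C=V|C|$. The kernels of $A$ and $C$ meet only in $0$, so $A+UV^\top C=U(|A|+|C|)$ is invertible. One shear thus makes the leading block invertible. Two more reduce the matrix to a block-diagonal matrix $\operatorname{diag}(A_1,A_2)$.

Write $u(N)$ and $l(N)$ for the upper and lower shears. For invertible $E$, put $w(E)=u(E)\,l(-E^{-1})\,u(E)$. Direct multiplication gives

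$$\delta(E):=\operatorname{diag}(E,E^{-1})=w(E)w(-I),$$

$$\operatorname{diag}(EFE^{-1}F^{-1},I)=\delta(E)\delta(F)\delta((FE)^{-1}).$$

Also $\operatorname{diag}(A_1,A_2)=\operatorname{diag}(A_1A_2,I)\,\delta(A_2^{-1})$. It therefore suffices to write $A_1A_2$ as a product of two commutators.

Write $A_1A_2=OP$, where $O$ is orthogonal, $P\succ0$, and both have determinant $1$. The matrix $O$ is a direct sum of plane rotations and an identity. Let $E$ rotate by half the angles and let $F$ reflect each plane. Then $O=EFE^{-1}F^{-1}$.

If $P$ has eigenvalues $p_1,p_2,\dots$, work in its eigenbasis. Take $E=\operatorname{diag}(p_1\cdots p_i)_i$ and let $F$ be the cyclic shift. Since $\det P=1$, we have $P=EFE^{-1}F^{-1}$. $\square$

## A.2 GATES FROM A COMBINATION RULE

Lemma 3.1 is the case $f=\lambda+\sigma$ of the following lemma.

**Lemma A.2.** *Let $f$ be a rule that is not of the form $f_1(\lambda)f_2(\sigma)$. Every $F\in\mathcal G_\ell$ with $\det F>0$ is a product of $O(\ell)$ matrices $X_f$.*

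*Proof.* Call a matrix *available* if it is a product of $O(1)$ matrices $X_f$. Each argument below applies equally to the other axis.

**One-sided matrices.** Let $A\succ0$. The range of $\log f(\cdot,1)$ is an unbounded interval. Hence $f(L,1)=cA$ for some $L\succ0$ and $c>0$. By homogeneity, $A\otimes I$ is itself a matrix $X_f$.

If $u$ is a shear and $D=\operatorname{diag}(2I,I)$, then $D^{-1}u$ is diagonalizable with positive eigenvalues. So, for a positive diagonal $D'$,

$$u=DVD'V^{-1}=D\,(VV^\top)\,(V^{-\top}D'V^{-1}),$$

a product of three positive definite matrices. By Lemma A.1, $A\otimes I$ is available whenever $\det A>0$.

**Gates with $\det C>0$.** Since $f$ is not a product, there are $\lambda_0,\lambda_1,\sigma_0,\sigma_1$ for which the values $f_{ij}=f(\lambda_i,\sigma_j)$ satisfy

$$\tau:=\frac{f_{11}f_{00}}{f_{10}f_{01}}\ne1.$$

Let $J=\operatorname{diag}(I_{m/2},0)$, and let $P$ select a set of columns. Take $L=\lambda_1J+\lambda_0(I-J)$ and $R=\sigma_1P+\sigma_0(I-P)$. Then $X_f(L,R)$ is diagonal with entries $f_{ij}$. Dividing these entries by $f_{i0}f_{0j}/f_{00}$ takes two one-sided matrices and produces

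$$Y=I+(\tau-1)J\otimes P.$$

Exchanging $\lambda_0$ and $\lambda_1$ produces $Y^{-1}$. For $N=JN(I-J)$ we have

$$Y(I+N\otimes I)Y^{-1}(I-N\otimes I)=I+(\tau-1)N\otimes P.$$

So every column gate whose $C$ is an upper shear is available. Replacing $J$ by $I-J$ gives the lower shears. A gate with $C=cI$ and $c>0$ is one-sided. By Lemma A.1, all gates with $\det C>0$ are available. Call these gates *positive*.

**Signs.** Let $Z$ negate entry $(0,0)$ of an $m\times n$ matrix. A column gate with $\det C<0$ is a positive gate times the operator that negates the selected entries of row $0$. That operator is a row gate on row $0$, and it is either positive or a positive gate times $Z$. So every gate is a product of at most two positive gates and possibly $Z$.

Conjugating a positive column gate by $Z$ changes its action only on column $0$, where $C$ is replaced by a similar matrix. The result is a product of at most two positive gates. Moving all copies of $Z$ to the right and using $Z^2=I$, we write $F$ as a product of at most $4\ell$ positive gates and possibly one $Z$. Since $\det F>0$, the factor $Z$ is absent. $\square$

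## A.3 UPPER BOUNDS IN THEOREMS 4.1 AND 4.2

**Lemma A.3.** *Let $M$ be invertible and block-diagonal with blocks of order $b$, a power of two. Then $M\in\overline{\mathcal G}_{O(\log m+bm/n)}$ and $M\in\mathcal G_{\rho\lceil bm/n\rceil}$, where $\rho=2^{O(\sqrt{\log m})}$. If $b\ge n$, then $M\in\mathcal G_{O(bm/n)}$.*

*Proof.* **Case $b<n$.** Replace $b$ by $\max(b,2,n/m)$, which increases $bm/n$ by at most $2$. If all blocks have determinant $1$, Lemma A.1 writes $M$ as a product of $O(1)$ matrices covered by Lemma 3.2. A general $M$ is such a matrix times an invertible diagonal $D$. It remains to treat $D$.

One gate on column $0$ reduces to the case where the entries $D_{x,y}$ have product $1$ along each row $x$. Put $p_{x,y}=\prod_{j\le y}D_{x,j}$. Scale the pair of entries $(y,y+1\bmod n)$ of row $x$ by $(p_{x,y},p_{x,y}^{-1})$. Since $p_{x,n-1}=1$, the product of all these scalings is $D$.

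The scalings with even $y$ form a matrix whose blocks have determinant $1$. So do those with odd $y$, after conjugation by a cyclic shift of the columns, which is a gate. Both are covered by the first paragraph. For the exact bound, absorb the factor $\log m$ into $\rho$.

**Case $b\ge n$.** Each block acts on $q=b/n$ rows and is a $q\times q$ array of $n\times n$ matrices. Block Gaussian elimination writes it as a product of $O(q^2)$ operations of two kinds. The first applies an invertible matrix to one row, and is a gate. The second is $T_{ij}(F)=I+e_ie_j^\top\otimes F$ with $i\ne j$. Each pivot can be made invertible by at most $q-1$ operations of the second kind, using polar decompositions as in Lemma A.1.

The matrix $T_{ij}(I)$ is a gate. For invertible $F$, conjugating it by the gate that applies $F$ to row $i$ gives $T_{ij}(F)$. Every $F$ is a sum of two invertible matrices, so $T_{ij}(F)\in\mathcal G_6$. The total number of gates is $O(q^2d/b)=O(bm/n)$. $\square$

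***Upper bound in Theorem 4.1.*** Apply Lemmas A.3 and 3.1 to $F=X^{1/2}$, and use the remark after (1). $\square$

***Upper bound in Theorem 4.2.*** Let $k$ be the power of two in $[t,2t)$, and let $V$ be the span of the gradients. We move $V$ into the first few rows by a tree of orthogonal maps, as in tall-skinny QR (Demmel et al., 2012).

Suppose that the current image of $V$ is supported on the first $m'$ rows, where $m'\ge2$ and $m'n\ge2k$. Initially $m'=m$. Gates on this $m'\times n$ window extend by the identity to gates on the whole matrix.

Split the window into blocks of $2k$ coordinates. The projection of $V$ onto each block has dimension at most $k$. An orthogonal map of that block moves it into the first half. By Lemma A.3, doing this in all blocks is a limit of products of $O(\log m+km'/n)$ gates. The index bit of weight $k$ is now zero on the support. Exchange it with the top bit of the window. The support then lies in the first $m'/2$ rows.

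Repeat until $m'=1$ or $m'n=k$. Summing the costs, the composite orthogonal map $O$ lies in $\overline{\mathcal G}_\ell$ with $\ell=O(\log^2m+km/n)$.

For $X\in\mathcal A_t$, the matrix $X^{1/2}$ equals $\epsilon^{-1/4}I$ on $V^\perp$. Hence $OX^{1/2}O^\top=\epsilon^{-1/4}\operatorname{diag}(Y,I)$, where $Y$ acts on the final window. If $m'=1$, then $Y$ is one gate. Otherwise Lemma A.3 represents it with $O(km'/n)$ gates. So $X^{1/2}\in\overline{\mathcal G}_{O(\ell)}$, and we conclude as before. $\square$

## A.4 LOWER BOUNDS IN THEOREMS 4.1 AND 4.2

We use two standard facts about semialgebraic sets (van den Dries, 1998).

- **(S1)** Taking closures, or images under semialgebraic maps, does not increase dimension.
- **(S2)** A semialgebraic map onto a nonempty open subset of a Euclidean space has a continuously differentiable right inverse on some nonempty open set.

A product of $\ell$ steps is a sum of $2^\ell$ Kronecker products. Since $\mathcal B_1\subseteq\mathcal B_b$, Lemma 3.4 gives $\operatorname{depth}_\alpha(\mathcal B_b)\ge\log m$. This settles $b=1$, where $bm/n\le\log m$.

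For the other bounds, suppose that $\operatorname{depth}_\alpha(\mathcal X)\le\ell$. Let $\mathcal P$ be a semialgebraic set of orthogonal projections such that $\Pi+\eta(I-\Pi)\in\mathcal X$ for all $\Pi\in\mathcal P$ and $0<\eta<1$.

Fix $\Pi\in\mathcal P$ and let $\eta\to0$. The approximants given by (1) are bounded. They therefore have a limit point $\hat X\in\overline{\mathcal C}_\ell$ with $\Pi\preceq\hat X\preceq\alpha\Pi$. So $\Pi$ is the orthogonal projection onto the range of $\hat X$. That projection is a semialgebraic function of $\hat X$, and (S1) gives

$$\dim\mathcal P\le\dim\overline{\mathcal C}_\ell\le\ell(m^2+n^2)\le2\ell n^2.\tag{3}$$

For $\mathcal B_b$ with $b\ge2$, let $\mathcal P$ consist of the block-diagonal projections of rank $b/2$ in each block. Then $\dim\mathcal P=(d/b)(b^2/4)$, and (3) gives $\ell\ge bm/(8n)$.

For $\mathcal A_t$, let $\mathcal P$ consist of all projections whose kernel has dimension $k=\min(t,d/2)$. The required matrices arise from $\epsilon=1$ and $k$ orthogonal gradients of equal length, with the remaining gradients zero. Here $\dim\mathcal P=k(d-k)\ge td/4$, and (3) gives $\ell\ge tm/(8n)$. $\square$

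## A.5 PROOF OF THEOREM 4.3

For $n=2$, the upper bound follows from Lemma A.3 with $b=d$ and Lemma 3.1. Assume that $m=n\ge4$. Call a butterfly layer *positive* if all of its blocks have positive determinant.

**Lemma A.4.** *A product of $q$ positive butterfly layers, all at column bits, lies in $\overline{\mathcal C}_{O(q+\log n)}$.*

*Proof.* Put $r=n/2$. The product acts on each row separately, so we may treat the first $r$ rows and the last $r$ rows one after the other. Write $\langle M_x\rangle$ for the operator that applies $M_x$ to row $x\in[r]$ of the chosen half and fixes the other rows.

Label column $2y+c$ by $(y,c)$, where $y\in[r]$ and $c\in\{0,1\}$. Let the matrices $S$ and $\Lambda$ of Lemma 3.3 act on the index $y$. Note that $\det S=1$. Consider three types of operators:

1. $\langle D_x\rangle$, where the $D_x$ are arbitrary positive diagonal matrices.
2. $\langle I_r\otimes H\rangle$, where $H$ is a fixed $2\times2$ shear.
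3. $\langle T_v\rangle^{\pm1}$ for $v\in[r]$, where $T_v$ applies $S^v$ to the coordinates with $c=1$ and fixes those with $c=0$.

**Each positive layer is a product of $O(1)$ such operators.** A *$v$-layer* applies arbitrary blocks of positive determinant to the pairs $\{(y,0),(y+v\bmod r,1)\}$ in each row.

Start with $v=0$. By Lemma A.1, each block is a positive scalar times $O(1)$ shears in a fixed pattern. Write the entry of an upper shear as $a=a_+-a_-$ with $a_\pm>0$. Then $u(a)=u(a_+)u(-a_-)$, and

$$u(\pm a_\pm)=\operatorname{diag}(a_\pm,1)\,u(\pm1)\,\operatorname{diag}(a_\pm^{-1},1).$$

Lower shears are treated in the same way. So a $0$-layer is a product of $O(1)$ operators of types 1 and 2. Conjugating by $\langle T_v\rangle$ gives every $v$-layer.

A positive butterfly layer at the bit $c$ is a $0$-layer. Consider instead the bit of $y$ with weight $v$. Its pairs are $\{(y,c),(y+v,c)\}$, where that bit of $y$ is zero. Conjugate by the $0$-layer that rotates $\{(y',0),(y',1)\}$ by a right angle whenever that bit of $y'$ is one. The pairs become $\{(y,0),(y+v,1)\}$ and $\{(y+v,0),(y,1)\}$, and the block determinants are unchanged. The result is a $v$-layer times an $(r-v)$-layer.

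**One scaling serves all the operators.** Put $\mathsf M_\theta=\langle\Lambda^x\rangle$ and $\Sigma=\langle S^x\rangle$. Call an operator *cheap* if it equals

$$\lim_{\theta\to0}\mathsf M_\theta^{-1}K_\theta\mathsf M_\theta\qquad\text{for some }K_\theta\in\overline{\mathcal C}_{O(1)}.$$

An operator of type 2 is a gate of positive determinant and commutes with $\mathsf M_\theta$. So it is cheap.

For type 3, $\mathsf M_\theta\langle T_v\rangle\mathsf M_\theta^{-1}$ equals $\langle T_v\rangle$ times a diagonal matrix. In row $x$, this diagonal is $\theta^{2xv}$ on the columns $(y,1)$ with $y<r-v$. It is $\theta^{2x(v-r)}$ on the other columns with $c=1$, and $1$ elsewhere. The conjugate is thus a product of three gates of positive determinant, and so is its inverse. Hence type 3 is cheap.

Finally, $\Sigma\langle D_x\rangle$ is cheap. Apply Lemma 3.3 separately for $c=0$ and $c=1$, and take direct sums. This gives the required limit with

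$$K_\theta=\langle\theta^{x^2}I\rangle\,\langle U\rangle\,\langle I+z_xB\rangle\,\langle V\rangle.$$

All factors except the third are gates of positive determinant. The third is $I+Z\otimes B$ for a diagonal $Z\succeq0$. With $Z_\eta=Z+\eta I$,

$$I+Z\otimes B=\lim_{\eta\downarrow0}\,(Z_\eta\otimes I)(Z_\eta^{-1}\otimes I+I\otimes B)\in\overline{\mathcal C}_2.$$

**Cancellation.** Write the given operator $M$ as a product of $q'=O(q)$ operators of types 1–3, of which $j$ have type 1. The operator $\Sigma$ commutes with types 2 and 3. It is a signed permutation, so conjugation by $\Sigma$ preserves type 1. In $\Sigma^jM$ we can therefore move one copy of $\Sigma$ to the left of each factor of type 1. This writes $\Sigma^jM$ as a product of $q'$ cheap operators. The inner scalings cancel, and

$$M=\lim_{\theta\to0}\ \Sigma^{-j}\,\mathsf M_\theta^{-1}K_{\theta,1}\cdots K_{\theta,q'}\,\mathsf M_\theta.$$

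Each of $\Sigma^{-j}$ and $\mathsf M_\theta^{\pm1}$ has the form $\langle C^x\rangle$ with $\det C>0$, and so costs $O(\log n)$ steps. The total is $O(q+\log n)$. $\square$

***Proof of Theorem 4.3.*** Exchanging the two axes maps steps to steps, so Lemma A.4 also holds for row bits.

A singular $2\times2$ block can be perturbed to have a determinant of either sign. A kaleidoscope matrix of determinant zero is therefore a limit of kaleidoscope matrices of positive determinant, and it suffices to treat the latter.

Each invertible layer is a diagonal sign matrix times a positive layer. Conjugation by a diagonal sign matrix preserves positive layers. We can thus collect all signs into one diagonal matrix, which has determinant $1$. By Lemmas A.3 and 3.1, it lies in $\overline{\mathcal C}_{O(\log n)}$.

The positive layers form $4w$ runs of $\log n$ layers, and each run uses only row bits or only column bits. By Lemma A.4, each run costs $O(\log n)$ steps. This proves the upper bound.

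For the lower bound, the diagonal of any matrix in $\overline{\mathcal C}_\ell$, arranged as an $n\times n$ array, has rank at most $2^\ell$. Every positive diagonal matrix has width one, and its array can have rank $n$. So $\ell\ge\log n$. $\square$

## A.6 EXACT REPRESENTATIONS AND THE DICHOTOMY

***Proof of Theorem 4.5.*** Part (a) follows from Lemmas A.3 and 3.1.

For (b), the spectral theorem writes $X\in\mathcal A_t$ as $\epsilon^{-1/2}$ times a product of at most $t$ matrices $I+cuu^\top$, with $\|u\|=1$ and $c>-1$. View $u$ as an $m\times n$ matrix. By its singular value decomposition, two orthogonal gates move its support to the entries $(x,x)$. Shifting row $x$ cyclically by $-x$ takes $\log m$ orthogonal gates and moves the support into column $0$. In these coordinates $I+cuu^\top$ is a single column gate. So $X\in\mathcal G_{O(t\log m)}$, and Lemma 3.1 applies.

For (c), exchanging two index bits turns an invertible butterfly layer into a block-diagonal matrix with $b=2$. Apply Lemma A.3 to each of the $2w\log d$ layers, and then apply Lemma 3.1 to the whole product. The factor $\log d$ is absorbed into $\rho$. $\square$

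***Proof of Theorem 3.5.*** If $f=f_1f_2$, every $X_f$ is a Kronecker product, and so is every product of such matrices. Lemma 3.4 gives (a) and excludes (b).

Otherwise Lemma A.2 applies. Together with Lemma A.3 for $b=d$, it shows that every matrix of positive determinant is a product of matrices $X_f$. The converse holds because $X_f\succ0$. The upper bounds of Theorems 4.1, 4.2 and 4.5 were proved using gates alone. Lemma A.2 can therefore replace Lemma 3.1 in those proofs. The remark after (1) still applies, since the matrices $X_f$ are symmetric and closed under positive scaling. $\square$

***Proof of Proposition 4.6.*** (a) By (S2), on an open set of vectors $a\in\mathbb R^d$ we can choose differentiable $A_i(a)$ and $B_i(a)$ whose steps satisfy $K_\ell\cdots K_1=\operatorname{diag}(a)$. Differentiate at a fixed point in the direction $v$, and apply the result to $g$:

$$\operatorname{diag}(v)g=\sum_{i=1}^\ell K_\ell\cdots K_{i+1}\,\overline{\rm vec}\big(\dot A_i(v)G_i+(\dot B_i(v)G_i^\top)^\top\big),$$

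where $\overline{\rm vec}(G_i)=K_{i-1}\cdots K_1g$. The matrices $\dot A_i(v)$ and $\dot B_i(v)$ are linear in $v$, and $G_i$ is linear in $g$. The entrywise product of $v$ and $g$ is thus a linear function of $2\ell$ matrix products of order $n$. Placing their factors along the diagonals of two matrices of order $2\ell n$ gives $Q(2\ell n)\ge n^2$.

(b) By (S2), choose the $p$ parameters differentiably in $A$ on an open set of symmetric matrices. The derivative of a kaleidoscope matrix with respect to one entry of one layer has rank at most one. Differentiating in a symmetric direction $V$ therefore gives

$$\overline{\rm vec}(VG)=\sum_{j=1}^p\phi_j(V)\,\psi_j(G)\,u_j,$$

where $\phi_j,\psi_j$ are linear forms and the $u_j$ are fixed vectors. Taking $V=\left(\begin{smallmatrix}0&V'\\V'^\top&0\end{smallmatrix}\right)$ computes the product of an arbitrary $V'$ of order $n/2$ with an arbitrary block of $G$, using $p$ bilinear multiplications. $\square$
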